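\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\gibbs}{\pi_\infty}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\avg}{\operatorname{avg}}
\allowdisplaybreaks

\title{Near-Optimal Finite-Sample Bounds for Adaptive Inverse Reinforcement Learning using Passive Path Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive inverse reinforcement learning (IRL), an inverse learner watches a re-initializing stochastic gradient descent and must sample from the Gibbs measure of the unknown cost. For passive Langevin dynamics, Snow and Krishnamurthy state that $\tilde O(\delta^{-2})$ observed gradients give 2-Wasserstein accuracy $\delta$. We construct a passive algorithm that needs $O(\delta^{-1}\log^{10}(1/\delta))$ gradients in every fixed dimension. Under finite-variance noise this is optimal up to logarithms, even among algorithms that choose their own evaluation points. The algorithm integrates gradients along the forward learner's path and uses these integrals to cancel the bias of a kernel of fixed bandwidth. The result requires small forward steps, long runs, a restart density that covers the target, and a generic landscape condition that allows many local minima. We also prove that if either the step-size restriction or the landscape condition is removed, the best attainable exponent tends to zero as the dimension grows.
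\end{abstract}

\section{Introduction}

A forward learner minimizes a cost $J:\R^N\to\R$ by stochastic gradient descent (SGD), restarting from time to time at a random point. An inverse learner sees the iterates and the noisy gradients, but has no say in where the gradients are evaluated. Adaptive IRL asks it to sample from the Gibbs measure
\begin{equation}\label{eq:gibbs}
\gibbs(x)=\mathcal Z^{-1}\exp(-\beta J(x)),
\end{equation}
whose log-density determines the cost up to a constant. How many more gradients does it need than a learner that picks its own evaluation points? We show that, when the forward learner takes small steps on a generic landscape, the two need the same power of the accuracy.

\subsection{Context}

\subsubsection{Passive Langevin Dynamics}
Krishnamurthy and Yin \cite{KY} introduced passive stochastic gradient Langevin dynamics (PSGLD) for this task. It runs a Langevin chain and weights each observed gradient by a kernel $K_\Delta$ of the distance between the evaluation point and the chain. The kernel smooths the cost, so the bandwidth $\Delta$ must tend to zero. Only a fraction of order $\Delta^N$ of the observations then carries weight.

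\subsubsection{Why Integrate along the Path?}
Kernel weighting treats the observations as scattered points, but an SGD run with small steps traces a curve. If $\theta_{j+1}=\theta_j-\eta Y_j$, where $Y_j$ is the noisy gradient at $\theta_j$, then
\begin{equation}\label{eq:work}
D=\eta\sum_{j=1}^{H}\langle Y_{j-1},Y_j\rangle
\end{equation}
is a Riemann sum for $J(\theta_0)-J(\theta_H)$. A long run thus reveals the height of its starting point above the bottom of its well. What remains is to compare different wells, and we show that a kernel of fixed bandwidth suffices for this.

\subsection{Non-Asymptotic Analysis. Relation to Earlier Work}

The closest result is Theorem~1 of Snow and Krishnamurthy \cite{SK}, which builds on \cite{RRT}. It states that PSGLD reaches 2-Wasserstein error $O(\delta\sqrt{\log(1/\delta)})$ after order $\delta^{-2}\log^3(1/\delta)$ observations, provided the forward learner's restart density is rescaled with $\delta$. A later method \cite{KS} replaces the kernel by Malliavin weights. It observes gradients and Hessians along a Langevin diffusion, and its convergence theorem is asymptotic.

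For \emph{active} queries with finite-variance noise, Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} showed that the optimal cost of total variation accuracy $\delta$ is $\delta^{-1}$ up to logarithms. Ou and Wang \cite{OW} removed the logarithms for strongly convex costs in fixed dimension. Both algorithms query gradients along curves of their own choosing. We reach the same exponent passively, for non-convex costs, in both total variation and 2-Wasserstein distance.

Several ingredients are borrowed. The sum \eqref{eq:work} is Pflug's stationarity diagnostic \cite{Pflug,CT}. Weighting a path by its exponentiated work recalls nonequilibrium sampling \cite{Jar,RV}, where the potential is known. Rejection sampling with a Poisson product of estimates is taken from \cite{BPRF,CCDR}. The treatment of saddles adapts the strict saddle condition of \cite{Ge} and the coupling argument of \cite{Jin}.

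\subsection{Main Result and Proof Technique}

\textit{Main Result (Informal)}: Let the forward learner have step size $\eta$. After reading $k=\tilde O(1/\eta)$ gradients, our algorithm outputs a point whose law $\hat\pi$ satisfies
\[
\W(\hat\pi,\gibbs)=\tilde O(\eta)=\tilde O(1/k).
\]
This is Theorem~\ref{thm:main}. It concerns a new algorithm, and its hypotheses differ from those of \cite{SK}; Section~\ref{sec:disc} lists the differences. Theorem~\ref{thm:lower} gives the accompanying lower bounds.

\textit{Proof Technique}: We accept or reject the starting points of runs. First we show that a run ends near the bottom of a well. Next, a supermartingale argument shows that $e^{-\beta D}$ has relative bias $\tilde O(\eta)$, although $D$ fluctuates on the larger scale $\sqrt\eta$ and the noise has only two moments. Finally, we write the level of a well as the difference of two kernel-smoothed quantities whose smoothing errors are equal. These steps control the output density pointwise, and a transport inequality gives the Wasserstein bound.

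\subsection{Organization}
Sections~\ref{sec:fwd} and~\ref{sec:alg} describe the two learners. Sections~\ref{sec:main} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:ex} gives examples. Sections~\ref{sec:prelim} and~\ref{sec:proof} derive Theorem~\ref{thm:main} from a sequence of lemmas. The Appendix proves those lemmas and Theorem~\ref{thm:lower}.

\section{Model of the Forward Learner}\label{sec:fwd}

The forward learner performs a sequence of runs. Each has the form
\begin{equation}\label{eq:sgd}
\theta_0\sim\pi_0,\qquad \theta_{j+1}=\theta_j-\eta Y_j,\qquad Y_j=\nabla J(\theta_j)+\xi_j .
\end{equation}
A run reveals $(\theta_j,Y_j)$ for $0\le j<\tau$, where the length $\tau$ is set by a stopping rule applied to that run's data. The inverse learner knows $\eta$ and the density $\pi_0$, and sees when each run begins. Put
\begin{equation}\label{eq:H}
\ell=\log(1/\eta),\qquad H=\lceil c_H\ell^2/\eta\rceil,
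\end{equation}
with $c_H$ the constant fixed in Appendix~\ref{ap:const}.

\begin{itemize}[leftmargin=28pt]
\item[\textbf{A1}] The runs are i.i.d., $\pi_0$ is positive and continuous, and $\PR(\tau\le H\mid\theta_0=x)\le\eta$ for $\|x\|\le\ell$.
\end{itemize}

The last condition holds if each run has a fixed budget of more than $H$ steps. It also holds for the rule of \cite{SK}, which restarts when $\|Y_j\|<c_{opt}$, if the noise has a density and $c_{opt}$ is small enough. Indeed, the probability in question is then at most $(H+1)\sup_v\PR(\|v+\xi_0\|<c_{opt})$.

We read at most $H+1$ gradients of each run and count the gradients read. If runs have length $O(H)$, our bound on this count also bounds the elapsed time, up to a constant.

\section{Passive Path Integration for Adaptive IRL}\label{sec:alg}

Write $\B(y,r)$ for a closed ball, $K_\Delta$ for the uniform density on $\B(0,\Delta)$, and $[\,\cdot\,]$ for coordinatewise clipping to $[-\lambda_0,\lambda_0]$. The constants $R_0,\Delta,\lambda_0,\lambda,C_0,c_n$ used below do not depend on $\eta$, and $\Gamma$ is of order $\ell$. They are specified in Appendix~\ref{ap:const}.

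\subsection{Statistics of One Run}
Call a run \emph{regular} if $\tau>H$, $\|\theta_H\|\le R_0$, and
\begin{equation}\label{eq:regular}
\|\theta_j\|\le2\ell,\qquad \eta\|Y_j\|\le1/\Gamma,\qquad \eta\|Y_{j-1}\|\|Y_j\|\le1\qquad(0\le j\le H),
\end{equation}
where $Y_{-1}=0$. Let $G$ denote this event, which the inverse learner can check.

From a regular run we compute the work $D$ of \eqref{eq:work} and a bounded estimate of $\nabla J(\theta_0)$. Let $p$ be the least odd integer with $p\ge\ell$. Split the first $pI$ gradients into $I=\lfloor H/p\rfloor$ consecutive blocks of length $p$. With $\med_i$ and $\avg_i$ the coordinatewise median and the mean of block $i$, set
\begin{equation}\label{eq:ghat}
\hat g=\Big[\med_0-\frac1I\sum_{i=0}^{I-1}(\med_i-\avg_i)\Big].
\end{equation}
The first median has light tails, and the sum corrects its bias using the whole run.

For $\|y\|\le R_0$ define $V(y)=0$ if the run is not regular, and otherwise
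\begin{equation}\label{eq:V}
V(y)=\frac{1}{\pi_0(\theta_0)}\Big(\langle y,\hat g\rangle\int_0^1K_\Delta(\theta_0-ty)\,dt-K_\Delta(\theta_0-y)\,[D]\Big).
\end{equation}
To interpret this, let $J_\Delta=J*K_\Delta$ and let $y$ lie at the bottom of a well. The first term estimates $J_\Delta(y)-J_\Delta(0)$. Runs started near $y$ descend to the level $J(y)$, so the second term estimates $J_\Delta(y)-J(y)$. The smoothed value $J_\Delta(y)$ cancels, leaving $J(y)$ minus a constant common to all wells.

\subsection{Inverse Learning Algorithm}
Algorithm~\ref{alg:main} makes one pass over the data and stores $O(N\ell)$ numbers. We have $|V(y)|\le\lambda$, so its acceptance probability is well defined.

\begin{algorithm}[h]
\caption{Passive Path Integration, with parameter $M\ge1$}\label{alg:main}
\begin{algorithmic}[1]
\For{each of $n=\lceil c_nM\ell\rceil$ trials}
\State Observe a run. If it is not regular or $\|\theta_0\|>\ell$, go to the next trial.
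\State Store $x=\theta_0$, $y=\theta_H$ and the work $D$.
\State Draw $P\sim\mathrm{Poisson}(2\beta\lambda)$. If $P>\ell$, go to the next trial.
\State Observe $P$ further runs and compute $V_1(y),\dots,V_P(y)$ from them by \eqref{eq:V}.
\State With probability $\displaystyle\min\Big\{1,\frac{e^{-\beta D}}{C_0M\pi_0(x)}\Big\}\prod_{i=1}^P\frac{\lambda-V_i(y)}{2\lambda}$, accept and \Return $x$.
\EndFor
\State \Return $0$.
\end{algorithmic}
\end{algorithm}

\section{Main Result I. Non-Asymptotic Analysis of Passive Path Integration}\label{sec:main}

\subsection{2-Wasserstein Distance}
For probability measures $\nu,\nu'$ on $\R^N$, $\W(\nu,\nu')^2$ is the infimum of $\E\|X-X'\|^2$ over couplings with $X\sim\nu$ and $X'\sim\nu'$. We write $\hat\pi$ for the law of the output of Algorithm~\ref{alg:main}. As in \cite{SK}, this law includes the randomness of both learners.

\subsection{Assumptions}
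Fix $\rho,\mu,r>0$ and put $c(y)=\min_{\B(y,r)}J$. A point $y$ with $\|\nabla J(y)\|\le\rho$ is a \emph{well point} if the local Polyak--\L ojasiewicz (PL) inequality
\begin{equation}\label{eq:PL}
J(x)-c(y)\le\|\nabla J(x)\|^2/(2\mu)\qquad\text{for all }x\in\B(y,r)
\end{equation}
holds. Any other point with $\|\nabla J(y)\|\le\rho$ is a \emph{saddle point}.

\begin{itemize}[leftmargin=28pt]
\item[\textbf{A2}] $\nabla J$ is $L$-Lipschitz, and $\langle x,\nabla J(x)\rangle\ge m\|x\|^2-b$ for all $x$, with $m>0$ and $b\ge0$.
\item[\textbf{A3}] At each saddle point $y$, $J$ is $C^2$ on $\B(y,r)$, $\nabla^2J(y)$ has an eigenvalue at most $-\mu$, and $\|\nabla^2J(x)-\nabla^2J(y)\|\le\mu/(4N)$ on $\B(y,r)$.
\item[\textbf{A4}] The $\xi_j$ are i.i.d.\ and independent of $\theta_0$, with $\E\xi_0=0$, $\E\|\xi_0\|^2\le\zeta$, and a density $f$.
\end{itemize}

Fix $F$ with $\int_{\B(0,F)}\min\{f,F\}\ge1/2$; every density admits one. The algorithm does not know $f$. Assumption A3 holds for every $C^2$ cost satisfying A2 whose critical points are nondegenerate (Section~\ref{sec:ex}).

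A constant is \emph{structural} if it depends only on $N,\beta,L,m,b,\rho,\mu,r,\zeta,F$ and $p_0=\min_{\B(0,R_0+1)}\pi_0$. In Theorem~\ref{thm:main} and its proof, $C$ and $O(\cdot)$ involve only structural constants. We measure the mass that the restarts fail to cover by
\[
\Lambda(M)=\gibbs\{x:\gibbs(x)>M\pi_0(x)\},
\]
which tends to zero as $M\to\infty$.

\subsection{Main Result and Discussion. Finite-Sample Bound}\label{sec:disc}

\begin{theorem}[First-Order 2-Wasserstein Bound]\label{thm:main}
There are structural constants $\eta_0,C>0$ with the following property. Assume A1--A4, let $\eta\le\eta_0$, and let $M\ge1$ satisfy $\Lambda(M)\le1/2$. Then Algorithm~\ref{alg:main} reads at most $CM\eta^{-1}\log^4(1/\eta)$ gradients, and
\begin{equation}\label{eq:main}
\W(\hat\pi,\gibbs)+\|\hat\pi-\gibbs\|_{TV}\le C\big(\eta\log^6(1/\eta)+\sqrt{\Lambda(M)}\big).
\end{equation}
Some trial accepts with probability at least $1-\eta^2$. If $\gibbs\le M\pi_0$, the density $\tilde\pi$ of the output given acceptance satisfies
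\begin{equation}\label{eq:pointwise}
\sup_{\|x\|\le\log(1/\eta)}\Big|\frac{\tilde\pi(x)}{\gibbs(x)}-1\Big|\le C\eta\log^6(1/\eta).
\end{equation}
\end{theorem}

Substituting $\eta=\delta/\log^6(1/\delta)$ gives the sample complexity.

\begin{corollary}\label{cor:main}
Assume A1--A4 and $\gibbs\le M\pi_0$. For small $\delta$ and $\eta=\delta/\log^6(1/\delta)$, Algorithm~\ref{alg:main} achieves $\W(\hat\pi,\gibbs)\le C\delta$ from at most $CM\delta^{-1}\log^{10}(1/\delta)$ gradients.
\end{corollary}

\textit{Bound Discussion}:
\begin{itemize}
\item[-] \textit{Recovery of the cost}. By \eqref{eq:pointwise}, $-\beta^{-1}\log\tilde\pi$ equals $J$ plus a constant, up to a uniform error $\tilde O(\eta)$ on a growing ball. A Wasserstein bound alone does not control the log-density.
\item[-] \textit{Coverage}. If $\pi_0=\mathcal N(0,\gamma^2I_N)$, then \eqref{eq:growth} below shows that $\gibbs/\pi_0$ is bounded whenever $\beta\ge3/(2m\gamma^2)$. The inverse learner is free to choose such a $\beta$.
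\item[-] \textit{Decreasing step sizes}. The forward learner need not know $\delta$. Suppose $\gibbs\le M\pi_0$ and that epoch $i$ uses step size $2^{-i}$ for $\lceil n(1+\ell)\rceil$ runs of length $H+1$. After $k$ steps in total, the output from the last completed epoch has error $O(Mk^{-1}\log^{10}k)$, for all large $k$.
\item[-] \textit{Dimension}. The exponents do not depend on $N$, but the constants do. We have not optimized them, and the bound on the number of trials is exponential in $\lambda$, which grows like $\Delta^{-N}$.
\end{itemize}

\textit{Remark. Comparison to the bound in \cite{SK}}: Corollary~\ref{cor:main} lowers the exponent of $1/\delta$ from two to one. Each result ties the forward learner to $\delta$: through the scale of the restart density in \cite{SK}, and through the step size and run length here. We add A3 and the coverage condition, and we use the restart times. We drop the symmetry and full support of the noise, the tail and Lipschitz conditions on $\pi_0$, and the lower bounds on the size and conditional variance of the gradients. We also drop global Lipschitz continuity of $J$, which is incompatible with dissipativity on $\R^N$.

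\section{Main Result II. Lower Bounds}\label{sec:lower}

In parts (ii) and (iii) below, the runs \eqref{eq:sgd} are i.i.d.\ with $\mathcal N(0,I_N)$ noise and $0<\eta\le1/4$. The stopping rule is arbitrary but depends on $J$ only through the run's data, and $\pi_0$ is bounded on $[1,2]^N$. The \emph{risk} of an inverse learner over a class of costs is the supremum over that class of the 2-Wasserstein distance from its output law to $\gibbs$. The constant $c>0$ depends only on $N$, $\beta$ and the bound on $\pi_0$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item There are two instances, each with a cost $\frac12\|x-x_*\|^2$, $\|x_*\|\le1$, and noise satisfying A4 with $\zeta,F$ depending only on $N$, for which the following holds. Any algorithm using $k$ noisy gradients, even at adaptively chosen points, has error at least $e^{-1/\beta}/(64k)$ in $\W$ on one of them.
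\item Let $N\ge5$. Over the costs with $\nabla J(0)=0$ and $\frac12I_N\preceq\nabla^2J\preceq2I_N$, any inverse learner using the first $k$ observations has risk at least $c\,(\eta^N/k^2)^{4/(N-4)}$.
\item Let $N\ge8$. Over the costs satisfying A2 with $(L,m,b)=(2,\frac12,4N)$, any inverse learner using the first $k$ observations has risk at least $c\,k^{-160/N}$, whatever the step size.
\end{enumerate}
\end{theorem}

Part (i) is the argument of \cite[Prop.~4.1]{CCDR} adapted to $\W$ and A4. Its instances satisfy A2 and A3, and are covered by $\pi_0=\mathcal N(0,2\beta^{-1}I_N)$, with constants independent of $k$. So Corollary~\ref{cor:main} is optimal up to logarithms under our assumptions. One instance has asymmetric noise; we do not claim optimality for symmetric or light-tailed noise.

Part (ii) shows why the step size must be small. For fixed $\eta$ and $N>20$, no algorithm attains $\tilde O(k^{-1/2})$ uniformly over these strongly convex costs. Shrinking a centered Gaussian restart density does not help, since it stays bounded on $[1,2]^N$. In particular, the rate stated in \cite{SK} cannot hold uniformly over this class at a fixed step size. Part (iii) shows that A3 cannot simply be deleted. The exponents in (ii) and (iii) are not claimed to be sharp.

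\section{Illustrative Applications}\label{sec:ex}

\subsection{Generic Non-Convex Costs}
Let $J\in C^2$ satisfy A2. Suppose that each critical point either has a negative Hessian eigenvalue or is a local minimizer with a PL inequality nearby. Then A3 holds for some $\rho,\mu,r$.

To see this, cover the compact critical set by finitely many open balls such that, on each doubled ball, either the least Hessian eigenvalue is at most $-\mu$, or $0\le J-J(x_*)\le\|\nabla J\|^2/(2\mu)$ with $x_*$ the center. Choose $\rho$ so that the balls cover $\{\|\nabla J\|\le\rho\}$. Choose $r$ smaller than their radii and small enough for the Hessian condition, using uniform continuity.

This includes all Morse functions satisfying A2. By Sard's theorem applied to $\nabla J$, the cost $J(x)+\langle a,x\rangle$ is Morse for almost every $a$. Thus, in Bayesian learning with a Gaussian prior, a $C^2$ negative log-posterior satisfying A2 also satisfies A3 for almost every prior mean.

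\subsection{Non-Isolated Minima}
Minimizers need not be isolated. The cost $J(x)=(\sqrt{1+\|x\|^2}-2)^2$ has a sphere of minimizers and a nondegenerate local maximum at the origin. It satisfies A2, and $\|\nabla J\|^2=4J\|x\|^2/(1+\|x\|^2)$ gives the local PL inequality. A cost with a global PL inequality satisfies A3 because it has no saddle points.

\section{Preliminaries for Proof of Theorem~\ref{thm:main}}\label{sec:prelim}

Under A2, every critical point lies in $\B(0,\sqrt{b/m})$. Hence $\|\nabla J(x)\|\le L\|x\|+B$ with $B=L\sqrt{b/m}$. Integrating the dissipativity inequality from $x/\sqrt3$ to $x$ gives
\begin{equation}\label{eq:growth}
J(x)\ge\min J+m\|x\|^2/3-b .
\end{equation}
So $\gibbs$ has Gaussian tails with structural constants, and a structural lower bound on $\B(0,R_0)$.

\subsection{Transport Inequality}
\begin{lemma}\label{lem:T2}
Under A2, $\W(\nu,\gibbs)^2\le C\chi^2(\nu\|\gibbs)$ for every probability measure $\nu\ll\gibbs$.
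\end{lemma}
\begin{proof}
For a $C^2$ cost satisfying A2 and $\beta m\ge2$, the Gibbs measure satisfies a logarithmic Sobolev inequality with constant bounded in terms of $N,\beta,L,m,b$ \cite{RRT}. A dilation removes the condition on $\beta m$. Mollifying $J$ at unit scale changes it by at most $L/2$ and preserves A2 with new constants, so the Holley--Stroock perturbation lemma \cite{BGL} removes the $C^2$ condition. The Otto--Villani theorem \cite[Th.~9.6.1]{BGL} then bounds $\W^2$ by a constant times the relative entropy, which is at most $\chi^2$.
\end{proof}

\subsection{Poisson Products}
Let $V_1,V_2,\dots$ be i.i.d.\ in $[-\lambda,\lambda]$ with mean $v$, and let $P\sim\mathrm{Poisson}(2\beta\lambda)$ be independent of them. The generating function of $P$ shows that $\prod_{i\le P}(\lambda-V_i)/(2\lambda)$ has mean $e^{-\beta(\lambda+v)}\ge e^{-2\beta\lambda}$. The product lies in $[0,1]$ and $\PR(P>\ell)\le e^{-\ell}\E e^P=O(\eta)$. Therefore
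\begin{equation}\label{eq:poisson}
\E\Big[\ind_{\{P\le\ell\}}\prod_{i=1}^P\frac{\lambda-V_i}{2\lambda}\Big]=e^{-\beta(\lambda+v)}(1+O(\eta)).
\end{equation}

\section{Proof of Main Result (Theorem~\ref{thm:main})}\label{sec:proof}

Throughout, $\eta$ is below a structural threshold. We write $\PR_x,\E_x$ for a run started at $x$, and continue the recursion \eqref{eq:sgd} beyond $\tau$ for the analysis. Put
\[
\kappa=\eta\ell^6,\qquad T=\eta H,\qquad g_j=\nabla J(\theta_j),\qquad S_j=\eta\sum_{i<j}\xi_i,\qquad S=\max_{j\le H}\|S_j\| .
\]
Let $\Omega=\{S\le c_1/T\}$, where $c_1\le1$ is fixed in Lemma~\ref{lem:capture}. By Doob's and Markov's inequalities,
\begin{equation}\label{eq:doob}
\E S^2\le4\zeta\eta T=O(\kappa),\qquad \PR(\Omega^c)\le4\zeta\eta T^3/c_1^2=O(\kappa).
\end{equation}

\subsection{Where a Run Ends}
An \emph{anchor} is a well point $y$ with $\|\nabla J(y)\|\le L\Delta$.

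\begin{lemma}[Capture]\label{lem:capture}
There are $\Delta\le\min\{1,r/8,\rho/L\}$ and $c_1\le1$, positive and depending only on $L,\mu,r,\rho$, such that the following holds on $\Omega$. If $y$ is an anchor and $\|\theta_\sigma-y\|\le\Delta$ for some $\sigma\le3H/4$, then $\theta_H$ is an anchor and
\[
|J(\theta_H)-c(y)|+\|g_H\|^2\le C(\eta+S^2).
\]
\end{lemma}

\begin{lemma}[Arrival]\label{lem:arrival}
Let $c_H$ be a large enough structural constant and $\|x\|\le\ell$. With $\PR_x$-probability $1-O(\kappa)$, $\Omega$ holds and $\theta_\sigma$ is an anchor for some $\sigma\le3H/4$.
\end{lemma}

\subsection{Accuracy of the Path Integral}
Let $\err=D-J(\theta_0)+J(\theta_H)$ and $Z=\ind_Ge^{-\beta\err}$.

\begin{lemma}[Work]\label{lem:work}
Uniformly in $\|x\|\le\ell$, each of
\[
\PR_x(G^c),\qquad |\E_x\ind_G\err|,\qquad \E_x\ind_G\err^2,\qquad |\E_xZ-1|,\qquad \E_x(Z-1)^2
\]
is $O(\kappa)$.
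\end{lemma}

\subsection{Comparing the Wells}

\begin{lemma}[Initial gradient]\label{lem:grad}
Uniformly in $\|x\|\le R_0+1$, $\E_x\ind_G\hat g=\nabla J(x)+O(\kappa)$.
\end{lemma}

\begin{lemma}[Cancellation of the kernel bias]\label{lem:calib}
Let $v(y)=\E V(y)$. Uniformly over anchors $y\in\B(0,R_0)$,
\[
v(y)=c(y)-J_\Delta(0)+O(\kappa).
\]
\end{lemma}

\subsection{From the Density Ratio to the 2-Wasserstein Distance}
Let $q(x)\,dx$ be the probability that a given trial accepts a point of $dx$. Then $q(x)=0$ for $\|x\|>\ell$. For $\|x\|\le\ell$, define in terms of the first run of the trial
\[
w=\frac{\gibbs(x)}{C_0M\pi_0(x)\gibbs(\theta_H)},\qquad X=\ind_G\big(J(\theta_H)-J_\Delta(0)-v(\theta_H)\big).
\]
On $G$, the first factor of the acceptance probability equals $\min\{1,wZ\}=w\min\{Z,1/w\}$. The further runs are independent of the first, so \eqref{eq:poisson} applies conditionally on it and gives
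\begin{equation}\label{eq:q}
q(x)=\frac{c_*}{M}\,\gibbs(x)\varrho(x),\qquad \varrho(x)=(1+O(\eta))\,\E_x\big[\min\{Z,1/w\}e^{\beta X}\big].
\end{equation}
Here $c_*=C_0^{-1}e^{-\beta\lambda}\int e^{-\beta(J-J_\Delta(0))}$ does not depend on $x$. Restricting the integral to $\B(0,1)$ gives a structural lower bound for it. Set $\varrho=0$ outside $\B(0,\ell)$.

We have $|X|\le C$ always. On the intersection of $G$ with the event of Lemma~\ref{lem:arrival}, Lemma~\ref{lem:capture} shows that $\theta_H$ is an anchor. There, Lemma~\ref{lem:calib} and \eqref{eq:PL} give
\[
|X|\le J(\theta_H)-c(\theta_H)+C\kappa\le\frac{\|g_H\|^2}{2\mu}+C\kappa\le C(\kappa+S^2).
\]
Hence $\E_x|X|=O(\kappa)$, and both $\E_x|e^{\beta X}-1|$ and $\E_x(e^{\beta X}-1)^2$ are $O(\kappa)$. By Lemma~\ref{lem:work} and the Cauchy--Schwarz inequality,
\[
|\E_xZe^{\beta X}-1|\le|\E_xZ-1|+\E_x|e^{\beta X}-1|+\E_x|Z-1||e^{\beta X}-1|=O(\kappa).
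\]
Thus $0\le\varrho\le1+C\kappa\le2$ everywhere.

If also $\gibbs(x)\le M\pi_0(x)$, the choice of $C_0$ gives $w\le1/2$ on $G$. Since $\min\{Z,2\}\ge Z-(Z-1)^2$, we conclude that
\begin{equation}\label{eq:ratio}
\varrho(x)=1+O(\kappa)\qquad\text{if }\|x\|\le\ell\text{ and }\gibbs(x)\le M\pi_0(x).
\end{equation}
By \eqref{eq:growth}, the remaining points have $\gibbs$-mass at most $\Lambda(M)+\eta^2$. So $\bar\varrho=\int\varrho\,d\gibbs\ge1/4$.

The trials are i.i.d., so $\tilde\pi=\gibbs\varrho/\bar\varrho$, and
\[
\chi^2(\tilde\pi\|\gibbs)\le16\int(\varrho-1)^2d\gibbs\le C(\kappa^2+\Lambda(M)).
\]
Each trial accepts with probability at least $c_*/(4M)$. With $c_n\ge8/c_*$, all $n$ trials reject with probability at most $\eta^2$. By convexity of $\W^2$,
\[
\W(\hat\pi,\gibbs)^2\le\W(\tilde\pi,\gibbs)^2+\eta^2\int\|x\|^2d\gibbs .
\]
Also $\|\hat\pi-\gibbs\|_{TV}\le\chi^2(\tilde\pi\|\gibbs)^{1/2}+\eta^2$. Lemma~\ref{lem:T2} now yields \eqref{eq:main}. If $\gibbs\le M\pi_0$, then $\bar\varrho=1+O(\kappa)$ and \eqref{eq:ratio} yields \eqref{eq:pointwise}. Finally, the number of gradients read is at most $n(1+\ell)(H+1)\le CM\ell^4/\eta$. \hfill$\square$

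\section{Conclusion}
When the forward learner takes small steps, its path lets a passive observer sample the Gibbs measure with error $\tilde O(1/k)$ from $k$ gradients. This is the optimal rate for an active learner under finite-variance noise. At a fixed step size, or on arbitrary landscapes, the exponent must deteriorate with the dimension. Two questions remain open: whether the constants can be made polynomial in $N$ and $M$ for natural classes of costs, and whether light-tailed noise allows an error of smaller order than $\eta$ from $\tilde O(1/\eta)$ observations.

\appendices

\section{Bound Constants}\label{ap:const}
Set
\[
b_1=2\big(b+L^2/m+(B+L)^2\big),\qquad R_0=2+\sqrt{b_1/m},\qquad \Gamma=2L\ell+B+\sqrt\zeta+1 .
\]
Choose $\Delta,c_1$ by Lemma~\ref{lem:capture} and then $c_H$ by Lemma~\ref{lem:arrival}. With $B_1=L(R_0+1)+B$, a bound for $\|\nabla J\|$ on $\B(0,R_0+1)$, set
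\[
\lambda_0=2(R_0+1)B_1+7\sqrt\zeta+1,\qquad \lambda=\frac{\lambda_0(R_0\sqrt N+1)}{p_0\operatorname{vol}\B(0,\Delta)} .
\]
For $\|y\|\le R_0$, $V(y)$ vanishes unless $\|\theta_0\|\le R_0+1$, so $|V(y)|\le\lambda$. Take structural constants $C_0\ge2/\min_{\B(0,R_0)}\gibbs$ and $c_n\ge8/c_*$, with $c_*$ as in \eqref{eq:q}. The threshold $\eta_0$ is chosen last.

\section{Technical Results}
Put $z_j=\theta_j+S_j$. Then $z_{j+1}=z_j-\eta g_j$ and $\|g_j-\nabla J(z_j)\|\le LS$ for $j\le H$.

\begin{lemma}[Descent and confinement]\label{lem:descent}
For $j<H$,
\begin{equation}\label{eq:descent}
J(z_{j+1})\le J(z_j)-\tfrac\eta2\|g_j\|^2+\eta L^2S^2 .
\end{equation}
If $\|\theta_0\|\le\ell$, then on $\Omega$ we have $\|\theta_j\|\le2\ell$ for $j\le H$, and $\theta_j,z_j\in\B(0,R_0)$ for $H/4\le j\le H$.
\end{lemma}
\begin{proof}
We have $\langle\nabla J(z_j),g_j\rangle\ge\|g_j\|^2-LS\|g_j\|\ge\frac34\|g_j\|^2-L^2S^2$. Smoothness and $\eta L\le1/2$ give \eqref{eq:descent}.

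On $\Omega$ we have $S\le1$, so
\[
\langle z_j,g_j\rangle\ge\tfrac{3m}4\|z_j\|^2-b-L^2/m,\qquad \|g_j\|^2\le2L^2\|z_j\|^2+2(B+L)^2 .
\]
For $\eta\le\min\{1,m/(4L^2)\}$ this gives $\|z_{j+1}\|^2\le(1-\eta m)\|z_j\|^2+\eta b_1$. Hence $\|z_j\|\le e^{-m\eta j/2}\ell+\sqrt{b_1/m}$. The claims follow because $R_0\le\ell$ and $e^{-mT/8}\ell\le1$ for small $\eta$.
\end{proof}

\begin{lemma}[Escape from a saddle]\label{lem:escape}
Let $H_0=1+\lceil8N\ell/(\mu\eta)\rceil$. For every saddle point $y$,
\[
\PR_y\big(\theta_1,\dots,\theta_{H_0}\in\B(y,r)\big)\le3/4 .
\]
\end{lemma}
\begin{proof}
The matrix $-\nabla^2J(y)$ has $N$ eigenvalues, the largest of which is at least $\mu$. So there is an eigenvalue $a$ and a number $a'\ge0$ with $a-a'\ge\mu/N$ and no eigenvalue in $(a',a)$. Let $E$ be the span of the eigenvectors with eigenvalue at least $a$, and fix a unit vector $e\in E$.

Fix $\xi_1,\xi_2,\dots$ and let $\Xi$ be the set of values of $\xi_0$ for which the event occurs. Suppose two points of $\Xi$ differ by $te$. The difference $d_j$ of their paths satisfies $d_1=\pm\eta te$ and, for $1\le j<H_0$,
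\[
d_{j+1}=(I_N-\eta\nabla^2J(y))d_j+\eta A_jd_j,\qquad\|A_j\|\le\mu/(4N).
\]
Write $d_j=u_j+u_j'$ with $u_j\in E$ and $u_j'\perp E$. If $\|u_j'\|\le\|u_j\|$, then
\[
\|u_{j+1}\|\ge\Big(1+\eta a-\frac{\eta\mu}{2N}\Big)\|u_j\|\ge\Big(1+\eta a'+\frac{\eta\mu}{2N}\Big)\|u_j\|\ge\|u_{j+1}'\| .
\]
By induction, $2r\ge\|d_{H_0}\|\ge(1+\eta\mu/(2N))^{H_0-1}\eta|t|\ge|t|/\eta$.

So $\Xi$ meets each line parallel to $e$ in a set of diameter at most $2r\eta$, and $\operatorname{vol}(\Xi\cap\B(0,F))\le2r\eta(2F)^{N-1}$. By the definition of $F$, $\PR(\xi_0\in\Xi)\le\frac12+r\eta(2F)^N\le\frac34$. Now integrate over $\xi_1,\xi_2,\dots$.
\end{proof}

\section{Proofs of Main Body Lemmas}

\subsection*{Proof of Lemma~\ref{lem:capture}}
Let $f_j=J(z_j)-c(y)$. For small $\eta$ we have $S\le\Delta$ on $\Omega$. So $\|z_\sigma-y\|\le2\Delta\le r/4$, and \eqref{eq:PL} gives $f_\sigma\le9L^2\Delta^2/(2\mu)$.

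Suppose $z_j\in\B(y,r/4)$. Then $\|\nabla J(z_j)\|\le Lr/2$, so $z_j-\nabla J(z_j)/L$ lies in $\B(y,r)$, where $J\ge c(y)$. Together with \eqref{eq:PL}, this gives
\[
2\mu f_j\le\|\nabla J(z_j)\|^2\le2Lf_j .
\]
In particular $\|g_j\|^2\ge\mu f_j-L^2S^2$, and \eqref{eq:descent} yields $f_{j+1}\le(1-\eta\mu/2)f_j+\frac32\eta L^2S^2$. As long as $z_\sigma,\dots,z_j\in\B(y,r/4)$, we therefore have
\begin{equation}\label{eq:gdecay}
\|g_j\|\le\sqrt{2Lf_j}+LS\le C_1\big(\Delta e^{-\mu\eta(j-\sigma)/4}+S\big),
\end{equation}
with $C_1$ depending only on $L,\mu$. Summing and using $ST\le c_1$,
\[
\|z_{j+1}-y\|\le2\Delta+C_1\big(\Delta(1+4/\mu)+c_1\big).
\]
Choose $\Delta,c_1$ so that the right side is at most $r/4$. By induction, \eqref{eq:gdecay} holds up to $j=H$ and $\theta_H\in\B(y,r/2)$. Since $e^{-\mu T/8}\le\eta$, we get $\|g_H\|^2\le C(\eta+S^2)$. By \eqref{eq:PL}, $0\le J(\theta_H)-c(y)\le\|g_H\|^2/(2\mu)$.

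These bounds tend to zero with $\eta$, uniformly on $\Omega$. So we may assume $\|g_H\|\le L\Delta\le\rho$ and $J(\theta_H)-c(y)<3\mu r^2/32$. If $\theta_H$ were a saddle point, A3 would give a unit vector $e$ along which the second derivative of $J$ is at most $-3\mu/4$ on $\B(\theta_H,r)$. One of the points $\theta_H\pm re/2\in\B(y,r)$ would then have cost at most $J(\theta_H)-3\mu r^2/32<c(y)$. This is impossible, so $\theta_H$ is an anchor. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:arrival}}
Starting at time $\lceil H/4\rceil$, form $Q=\lfloor H/(4H_0)\rfloor$ consecutive blocks of $H_0$ steps. They end before time $3H/4$. Put $t_0=\eta H_0$, so $8N\ell/\mu\le t_0\le9N\ell/\mu$.

Define the energy of a block as the sum of $\eta\|g_j\|^2$ over its steps. On $\Omega$, Lemma~\ref{lem:descent} bounds the total energy by
\[
2\Big(\max_{\B(0,R_0)}J-\min_{\B(0,R_0)}J\Big)+2TL^2S^2\le C_2,\qquad C_2:=4R_0B_1+2L^2 .
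\]
Call a block \emph{slow} if its energy is at most $\Delta^2/(16t_0)$. On $\Omega$, at most $16C_2t_0/\Delta^2$ blocks are not slow. Since $Q\ge c_H\mu\ell/(36N)-1$, we can fix $c_H$ so that this number is at most $Q/8$ and $Q\ge32\ell$.

Call a block \emph{stuck} if it starts at a saddle point and stays within distance $r$ of it. By Lemma~\ref{lem:escape} and the Markov property, each block is stuck with conditional probability at most $3/4$ given the past. By the Azuma--Hoeffding inequality, fewer than $7Q/8$ blocks are stuck, except with probability $e^{-Q/32}\le\eta$.

By \eqref{eq:doob}, with probability $1-O(\kappa)$ the event $\Omega$ holds and some block is slow and not stuck. In that block $z_j$ moves at most $\Delta/4$ from its initial value, by the Cauchy--Schwarz inequality. So $\theta_j$ moves at most $\Delta/4+2S\le\Delta/2$. Some gradient in the block has norm at most $\Delta/(4t_0)\le L\Delta/2$. Hence the first point of the block has gradient norm at most $L\Delta$. It is not a saddle point, since the block would then be stuck. It is therefore an anchor. \hfill$\square$

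\subsection*{Proof of Lemma~\ref{lem:work}}
Let $\mathcal F_j=\sigma(\theta_0,\xi_0,\dots,\xi_j)$, so that $\theta_j$ is $\mathcal F_{j-1}$-measurable. On $\{\|\theta_j\|\le2\ell\}$ we have $\|g_j\|\le\Gamma$ and $\E[\|Y_j\|^2\mid\mathcal F_{j-1}]\le\Gamma^2$. By Markov's inequality, the probability that $\theta_{j-1},\theta_j\in\B(0,2\ell)$ and one of the last two conditions in \eqref{eq:regular} fails at $j$ is at most $2\eta^2\Gamma^4$. With A1 and Lemma~\ref{lem:descent},
\[
\PR_x(G^c)\le\eta+\PR(\Omega^c)+2(H+1)\eta^2\Gamma^4=O(\kappa).
\]

Put $s_j=\eta^2\|Y_j\|^2$ and $a_j=\eta\langle Y_{j-1},\xi_j\rangle$. Expanding $J(\theta_{j-1})$ about $\theta_j$ gives
\[
\err=\sum_{j=1}^H(a_j-e_j),\qquad e_j=J(\theta_{j-1})-J(\theta_j)-\eta\langle Y_{j-1},g_j\rangle,\qquad |e_j|\le Ls_{j-1}/2 .
\]
Also $\E[a_j\mid\mathcal F_{j-1}]=0$ and $\E[a_j^2\mid\mathcal F_{j-1}]\le\zeta s_{j-1}$. Let $G_j$ be the event that \eqref{eq:regular} holds for all indices up to $j$. On $G_j$ we have $s_j\le1$ and $|a_j|\le\eta\|Y_{j-1}\|(\|Y_j\|+\Gamma)\le2$.

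Fix $u\in\{1,-1,-\beta,-2\beta\}$, and set $C_3=u^2e^{2|u|}$, $\nu=|u|L/2+C_3\zeta$ and $C_4=e^{2|u|+\nu}$. Then
\begin{equation}\label{eq:onestep}
\ind_{G_j}e^{ua_j+\nu s_j}\le1+ua_j+C_3a_j^2+C_4s_j .
\end{equation}
On $G_j$ this follows from Taylor's formula and $e^{\nu s_j}\le1+e^\nu s_j$. Off $G_j$ it holds because the right side is nonnegative.

Define $U_j=\ind_{G_j}\exp\big(u\sum_{i=1}^j(a_i-e_i)+\nu s_j\big)$. It vanishes unless the $\mathcal F_{j-1}$-measurable event $G_{j-1}\cap\{\|\theta_j\|\le2\ell\}$ occurs. So \eqref{eq:onestep} gives
\[
\E[U_j\mid\mathcal F_{j-1}]\le U_{j-1}e^{-C_3\zeta s_{j-1}}\big(1+C_3\zeta s_{j-1}+C_4\eta^2\Gamma^2\big)\le U_{j-1}e^{C_4\eta^2\Gamma^2}.
\]
Since $\E_xU_0\le1+C_4\eta^2\Gamma^2$ and $G\subseteq G_H$,
\begin{equation}\label{eq:mgf}
\E_x\ind_Ge^{u\err}\le\E_xU_H\le e^{C_4(H+1)\eta^2\Gamma^2}\le1+C\kappa .
\end{equation}

Thus $\E_x\ind_G(e^{\pm\err}-1)\le C\kappa$. The inequalities $\pm t\le e^{\pm t}-1$ and $t^2\le e^t+e^{-t}-2$ give the two bounds on $\err$. Next, $\E_xZ\ge\E_x\ind_G(1-\beta\err)\ge1-C\kappa$, while \eqref{eq:mgf} bounds $\E_xZ$ and $\E_xZ^2$ by $1+C\kappa$. This gives the two bounds on $Z$. \hfill$\square$

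\subsection*{Proof of Lemma~\ref{lem:grad}}
Work in one coordinate, and let $g$ be that coordinate of $\nabla J(x)$. Let $\med_i'$ and $\avg_i'$ be the block statistics of the noise alone, and put $\bar U=I^{-1}\sum_i(\med_i'-\avg_i')$. At least half the entries of a block are as large in modulus as its median, so $\E(\med_i')^2\le2\zeta$. The noise blocks are i.i.d., so
\[
\E(\med_0'-\bar U)=0,\qquad|\E\bar U|\le\sqrt{2\zeta},\qquad\operatorname{Var}\bar U\le6\zeta/I=O(\eta).
\]
For $t\ge t_1=2e\sqrt\zeta$, a union bound over subsets of the block gives $\PR(|\med_0'|>t)\le(2\sqrt\zeta/t)^p$. Since $\lambda_0\ge|g|+t_1+\sqrt{2\zeta}+1$, clipping changes the mean of $g+\med_0'-\bar U$ by at most
\[
\E(|\med_0'|-t_1)_++\E(|\bar U-\E\bar U|-1)_+\le t_1e^{-p}+\operatorname{Var}\bar U=O(\eta).
\]
So the clipped variable $g'=[g+\med_0'-\bar U]$ has mean $g+O(\eta)$. It is bounded and $\PR_x(G^c)=O(\kappa)$, so $\E_x\ind_Gg'=g+O(\kappa)$.

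Within block $i$, the true gradients differ from the first one by at most $\epsilon_i=L\eta\sum_{j\in\text{block }i}\|Y_j\|$, and $\E_x\ind_G\epsilon_i\le L\eta p\Gamma=O(\kappa)$. The median and the mean commute with translations and are $1$-Lipschitz in the maximum norm. Hence the chosen coordinate of $\hat g$ differs from $g'$ by at most $\epsilon_0+2I^{-1}\sum_i\epsilon_i$. Taking expectations on $G$ completes the proof. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:calib}}
Let $\|x-y\|\le\Delta$. On $G$ we have $|J(x)-J(\theta_H)|\le\lambda_0-1$, so $|[D]-D|\le(|\err|-1)_+\le\err^2$. Lemma~\ref{lem:capture} with $\sigma=0$ bounds $|J(\theta_H)-c(y)|$ by $C(\eta+S^2)$ on $\Omega$, and this quantity is at most $C$ on $G$. Lemma~\ref{lem:work} and \eqref{eq:doob} therefore give
\[
\E_x\big(\ind_G[D]\big)=J(x)-c(y)+O(\kappa).
\]
The factor $1/\pi_0$ in \eqref{eq:V} cancels the density of $\theta_0$. Using Lemma~\ref{lem:grad} for the first term,
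\begin{align*}
v(y)&=\int_0^1\!\!\int K_\Delta(x-ty)\langle y,\nabla J(x)\rangle\,dx\,dt-\int K_\Delta(x-y)\big(J(x)-c(y)\big)\,dx+O(\kappa)\\
&=\big(J_\Delta(y)-J_\Delta(0)\big)-\big(J_\Delta(y)-c(y)\big)+O(\kappa).
\end{align*}
This is the claim. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
We use the fact that $|\nu(\psi)-\nu'(\psi)|\le\W(\nu,\nu')$ for every $1$-Lipschitz function $\psi$.

\subsection*{Part (i)}
Let $s=e^{-1/(2\beta)}/(8k)$ and let $e_1$ be the first basis vector. The first instance has $x_*=0$ and noise $\xi\sim\mathcal N(0,I_N)$. The second has $x_*=se_1$ and noise $\xi+(s-\epsilon/s)e_1$, where $\epsilon\sim\mathrm{Bernoulli}(s^2)$ is independent of $\xi$. This noise is centered and has second moment at most $N+1$. Its density is at least $1-s^2$ times that of $\mathcal N(se_1,I_N)$, so $F$ can be chosen depending only on $N$.

At a point $x$ the two instances return $x+\xi$ and $x+\xi-\epsilon e_1/s$. The two output laws are therefore within $ks^2$ in total variation. For $\psi(x)=\sin x_1$, the two Gibbs means differ by $e^{-1/(2\beta)}\sin s\ge e^{-1/(2\beta)}s/2$. So the two errors sum to at least $e^{-1/(2\beta)}s/2-2ks^2=e^{-1/\beta}/(32k)$.

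\subsection*{A Construction for Parts (ii) and (iii)}
We compare two mixtures that agree unless two observations fall in one small cell. This device is familiar from lower bounds for quadratic functionals; see, e.g., \cite{Robins}. Below, $c$ and $C$ depend only on $N$, $\beta$ and the bound on $\pi_0$.

Let $\mathcal C=[1,2]^N$. For small $h$, place order $h^{-N}$ disjoint \emph{cells} $\B(x_i,10h)$ in $\mathcal C$. Take smooth $\varphi_1,\varphi_2$ with values in $[0,1]$, equal to $1$ on $\B(0,1)$ and $\B(0,9)$, and supported in $\B(0,2)$ and $\B(0,10)$, respectively. For independent uniform signs $\omega_i$, put
\[
J^\pm_\omega(x)=J_0(x)+ah^2\sum_i\omega_i\,(\varphi_1\pm\varphi_2)\Big(\frac{x-x_i}{h}\Big).
\]
Here $a=a(N)\le1$ is small, and the base cost $J_0$ is given in each part below. The gradient of the perturbation is supported on the \emph{inner shells} $h\le\|x-x_i\|\le2h$ and the \emph{outer shells} $9h\le\|x-x_i\|\le10h$.

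A \emph{collision} occurs if the $k$ evaluation points meet both shells of some cell. The likelihood of the data, averaged over $\omega$, factorizes over the cells. If only one shell of a cell is met, its factor is the same for $+$ and $-$, because $\omega_i$ is symmetric. So the two averaged data laws are within $\PR(\text{collision})$ in total variation.

Let $\mathcal Z^\pm=\int e^{-\beta J_\omega^\pm}$. For both base costs below, $c\le\mathcal Z^\pm\le C$. Averaging over $\omega_i$ multiplies $e^{-\beta J_0}$ on cell $i$ by $\cosh(\beta ah^2(\varphi_1\pm\varphi_2))$. We have $\varphi_1+\varphi_2\ge|\varphi_1-\varphi_2|$, with values $2$ and $0$ on $\B(0,1)$. Hence
\[
\E\mathcal Z^+-\E\mathcal Z^-\ge ch^4,\qquad\operatorname{Var}\mathcal Z^\pm\le Ch^{-N}(h^{N+2})^2=Ch^{N+4}.
\]
Since $\E(1/\mathcal Z^\pm)=1/\E\mathcal Z^\pm+O(\operatorname{Var}\mathcal Z^\pm)$, we get $\E(1/\mathcal Z^-)-\E(1/\mathcal Z^+)\ge ch^4$ for small $h$.

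The function $\psi(x)=\min\{1,\operatorname{dist}(x,\mathcal C)\}$ vanishes on the cells, so its Gibbs mean is $(\int\psi e^{-\beta J_0})/\mathcal Z^\pm$. Comparing with the output means of $\psi$ gives
\begin{equation}\label{eq:risk}
2\cdot\text{risk}\ge ch^4-\PR(\text{collision}).
\end{equation}

\subsection*{Part (ii)}
Take $J_0(x)=\|x\|^2/2$. For small $a$, every $J^\pm_\omega$ lies in the stated class. Given $\omega$ and the history up to one evaluation point, the next point is either a Gaussian update with covariance $\eta^2I_N$ or a fresh draw from $\pi_0$. It lands in any given cell with probability at most $C(h/\eta)^N$. Hence $\PR(\text{collision})\le Ck^2(h/\eta)^N$. Choose $h^{N-4}=c_0\eta^N/k^2$ with $c_0$ small, and apply \eqref{eq:risk}.

\subsection*{Part (iii)}
Let $h^{N-4}=c_0k^{-3}$ with $c_0$ small. The class contains that of (ii). If $\eta>h^3$, part (ii) bounds the risk below by $ck^{-\alpha}$, where
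\[
\alpha=\frac4{N-4}\Big(\frac{9N}{N-4}+2\Big)\le\frac{160}N .
\]

Now let $\eta\le h^3$. We separate the two shells by a ridge. Take a smooth $\chi$ supported in $(2,9)$ with $\chi'(s)=s$ on $[3,5]$ and $\chi'=-1$ on $[6,8]$, and set
\[
J_0(x)=\tfrac12\operatorname{dist}(x,\mathcal C)^2+ah^2\sum_i\chi(\|x-x_i\|/h).
\]
For small $a$, every $J_\omega^\pm$ satisfies A2 with the stated constants and has gradient norm at most $1$ on $\mathcal C$.

Given $\omega$, the data are contained in $k$ independent unstopped paths of $k$ points each. Except with probability $Ck^2e^{-c/h}$, all their noise vectors have norm at most $1/h$. Since $\eta L\le1/2$, every step that begins or ends in $\mathcal C$ then has length at most $2\eta(1+1/h)\le h/2$. Write $d_j=\|\theta_j-x_i\|$. We bound the probability that a path crosses a ridge with such steps.

\emph{From $d\ge8h$ to $d\le6h$.} There are times $s<t$ with $d_s\ge7.5h$, $d_t\le6h$ and $6h<d_j<8h$ for $s\le j<t$. With $n_j=(\theta_j-x_i)/d_j$, these steps satisfy
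\[
d_{j+1}\ge\langle n_j,\theta_{j+1}-x_i\rangle=d_j+\eta ah-\eta\langle n_j,\xi_j\rangle .
\]
So $\sum_{j=s}^{t-1}(\langle n_j,\xi_j\rangle-ah)\ge h/\eta$. For fixed $s,t$, the cell is determined by $\theta_s$, and the exponential of $2ah$ times this sum has conditional mean one. The probability is thus at most $e^{-2ah^2/\eta}\le e^{-2a/h}$.

\emph{From $d\le3h$ to $d\ge5h$.} There are times $s<t$ with $d_s\le3.5h$, $d_t\ge5h$ and $3h<d_j<5h$ for $s\le j<t$. In this annulus the gradient is $a(x-x_i)$. So $\eta\sum_{j=s}^{t-1}(1-\eta a)^{t-1-j}\xi_j$ has norm at least $h$. This Gaussian vector has coordinate variance at most $\eta/a$, so for fixed $s,t$ the probability is at most $Ce^{-c/h}$.

By a union bound, no path crosses a ridge, except with probability $Ck^3e^{-c/h}$. In that case, a path meeting an inner shell started in its cell and never meets its outer shell. A collision then requires one path to start in one of the at most $k$ cells visited by another. By independence, this has probability at most $Ck^3h^N$. Hence $\PR(\text{collision})\le Ck^3h^N=Cc_0h^4$. For small $c_0$, \eqref{eq:risk} bounds the risk below by $ck^{-12/(N-4)}\ge ck^{-160/N}$. \hfill$\square$

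\end{document}
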